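# A SHORT PROOF OF THE OPTIMAL RANDOM RATE IN TENSOR PRODUCT ANOVA

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In their discussion of Hoffmann and Lepski [6] (HL below), Brown and Lin [2] (BL below) carry the theory of random normalizing factors over to functional ANOVA. Their main result concerns a tensor product Sobolev ellipsoid of known smoothness in Gaussian white noise. An estimator can be supplied with a data-dependent bound on its error that is valid, up to a constant, over the whole ellipsoid. When the signal depends on a given subset of the variables only, this bound equals the minimax rate of that submodel with high probability. No smaller order is possible.

We give a short proof of this result for the same procedure. Like BL, we work in the sequence model and do not seek sharp constants. BL take squared error loss and a fixed level $\alpha$. The Theorem in Section 3.2 allows every power of the $\ell_2$ loss, every nonconstant ANOVA submodel, and levels that stay away from 1 and decrease at most polynomially in the noise level. Its proof consists of Sections 2 and 3.2 and uses no result from the literature. Section 3.1 obtains the companion result of BL for isotropic smoothness from the same two lemmas, a standard chi-square tail bound and a second moment calculation.

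The argument of BL approximates a lattice count by a multiple integral. It then appeals to the proof of HL for the upper bound, and to the minimax rate of Lin [10] for optimality. The closest later work is on confidence balls. Baraud [1] bounds the probability that a test accepts while the loss is large. He distinguishes two cases according to the size of the unknown bias and uses inequalities for noncentral chi-square quantiles. Robins and van der Vaart [11] split the sample and estimate the loss of a preliminary estimator, and Cai and Low [3] estimate the loss of a block thresholding rule. These arguments give coverage probabilities, whereas the result of BL requires a moment bound.

Our main simplification is that *the power of the test is never examined*. One identity, (6) below, bounds the bias by the test statistic and pure noise at every sample point. There are then no cases according to the size of the signal, no noncentral distributions, no exponential inequalities and no sample splitting. In the setting of BL, the upper bound needs only the mean and variance of a central chi-square variable. Optimality comes from the Cauchy–Schwarz inequality and the ratio of the volumes of two balls.

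The tools themselves are not new. The procedure is that of Lepski [9], HL and BL. Absorbing a cross term into a square is a standard device, and a related step occurs in Proposition 2.1 of [11]. Lemma 2 is an instance of the small ball method of Duchi and Wainwright [5] and Chen, Guntuboyina and Zhang [4]. The lattice count is the classical estimate of a divisor sum.

**2. Random rates of convergence.** We observe

$$y_k=\theta_k+\varepsilon\xi_k,\qquad k\in\mathbb N^d,\quad \mathbb N=\{0,1,\dots\},$$

where the $\xi_k$ are independent standard normal variables. Fix $L>0$, weights $a_k\ge a_0=1$ tending to infinity, and an index set $I$ containing $0$. The full model and the submodel are

$$\Sigma=\Big\{\theta:\sum_k a_k\theta_k^2\le L^2\Big\},\qquad \Sigma_I=\{\theta\in\Sigma:\theta_k=0\text{ for }k\notin I\}.$$

Write $\|\cdot\|$ for the $\ell_2$ norm, and $v_D$ for the sequence $v$ with its coordinates outside $D$ set to zero. For $0<t\le1$ let $Q(t)=\{k:a_k\le t^{-2}\}$. Directly from the definitions,

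$$\|\theta-\theta_{Q(t)}\|\le Lt\ \text{ for }\theta\in\Sigma,\qquad \{\theta:\theta=\theta_{Q(t)},\ \|\theta\|\le Lt\}\subset\Sigma. \tag{1}$$

Fix $p>0$ and $\alpha_0<1$, and let $\alpha=\alpha_\varepsilon\in(0,\alpha_0]$. A *random normalizing factor* (RNF) is a statistic $\rho$ with values in $(0,\varphi]$, where $\varphi$ is the minimax rate on $\Sigma$. The risk of an estimator $\hat\theta$ normalized by $\rho$, and the *characteristic* of $\rho$, are

$$R(\hat\theta,\rho)=\sup_{\theta\in\Sigma}E_\theta\big\{\rho^{-p}\|\hat\theta-\theta\|^p\big\},$$

$$x(\rho)=\min\{x>0:P_\theta(\rho\le x)\ge1-\alpha\text{ for all }\theta\in\Sigma_I\}.$$

The minimum exists because $\rho>0$ and distribution functions are right continuous. Throughout, $\varepsilon$ is sufficiently small. The positive constants $c$ and $C$, and those implied by $\asymp$, do not depend on $\varepsilon$, $\theta$, $\hat\theta$ or $\rho$.

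The procedure depends on a constant $\lambda>0$ and on three positive rates $\varphi,\psi,\tau$ with $z:=\max(\psi,\tau)\le\varphi\le1$. Put

$$Q_\varepsilon=Q(\varphi),\qquad I_\varepsilon=I\cap Q(\psi),\qquad J_\varepsilon=Q(\tau)\setminus I.$$

In each application the rates will satisfy

$$\varepsilon^2|Q_\varepsilon|\asymp\varphi^2,\qquad \varepsilon^2|I_\varepsilon|\asymp\psi^2,\qquad \varepsilon^2|J_\varepsilon|^{1/2}\le C\tau^2. \tag{2}$$

We check at the end of this section that (2) makes $\varphi$ and $\psi$ the minimax rates on $\Sigma$ and $\Sigma_I$. With $T=\|y_{J_\varepsilon}\|^2-\varepsilon^2|J_\varepsilon|$, define

$$(\theta^*,\rho^*)=\begin{cases}(y_{I_\varepsilon},\,z),&T\le\lambda z^2,\\ (y_{Q_\varepsilon},\,\varphi),&T>\lambda z^2.\end{cases} \tag{3}$$

The assertion to be proved is

$$x(\rho^*)\le z,\qquad R(\theta^*,\rho^*)\le C,\qquad R(\hat\theta,\rho)\ge c\Big(\frac{z}{x(\rho)}\Big)^p\ \text{ for all }(\hat\theta,\rho). \tag{4}$$

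In particular, if $x(\rho)/x(\rho^*)\to0$, then $\inf_{\hat\theta}R(\hat\theta,\rho)\to\infty$. So (4) implies that $\rho^*$ is an $\alpha$-optimal RNF with associated estimator $\theta^*$. This is the conclusion of Theorem 1 of HL, with constants ignored.

**LEMMA 1.** *If (2) holds, then $R(\theta^*,\rho^*)\le C$.*

*Proof.* Fix $\theta\in\Sigma$. Put $v=\theta_{J_\varepsilon}$ and $W=\|\xi_{J_\varepsilon}\|^2-|J_\varepsilon|$. Write $\langle v,\xi\rangle=\|v\|Z$ with $Z$ standard normal, taking $Z=\xi_0$ if $v=0$. Then $T=\|v\|^2+2\varepsilon\|v\|Z+\varepsilon^2W$, or equivalently

$$2T=\|v\|^2+(\|v\|+2\varepsilon Z)^2-4\varepsilon^2Z^2+2\varepsilon^2W. \tag{5}$$

Thus

$$\|v\|^2=2T+4\varepsilon^2Z^2-2\varepsilon^2W-(\|v\|+2\varepsilon Z)^2, \tag{6}$$

and we discard the last square.

Since $I_\varepsilon\cup J_\varepsilon\supset Q(z)$, (1) gives

$$\|y_{I_\varepsilon}-\theta\|^2\le\varepsilon^2\|\xi_{I_\varepsilon}\|^2+\|v\|^2+L^2z^2,\qquad \|y_{Q_\varepsilon}-\theta\|^2\le\varepsilon^2\|\xi_{Q_\varepsilon}\|^2+L^2\varphi^2.$$

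The first estimator is used only when $T\le\lambda z^2$. Hence, at every sample point,

$$\frac{\|\theta^*-\theta\|^2}{(\rho^*)^2}\le L^2+2\lambda+\frac{\varepsilon^2}{\varphi^2}\|\xi_{Q_\varepsilon}\|^2+\frac{\varepsilon^2}{z^2}\big(\|\xi_{I_\varepsilon}\|^2+4Z^2+2|W|\big). \tag{7}$$

For every finite set $D$ and every even integer $q\ge2$,

$$E\|\xi_D\|^{2q}\le C_q|D|^q,\qquad EW^q\le C_q|J_\varepsilon|^{q/2}. \tag{8}$$

Both bounds follow by expanding the power. In the second, a term has mean zero unless each of its indices occurs at least twice. By (2), (8) and $|I_\varepsilon|\ge1$, each term on the right of (7) has a bounded $q$th moment. Take $q\ge p/2$. ∎

For $p=2$ one simply takes expectations in (7) and uses $EW^2=2|J_\varepsilon|$.

**LEMMA 2.** *Let $|D|=n\ge1$ and $0<r^2\le n\varepsilon^2$. Let $\pi$ be the uniform distribution on the ball $\{\theta:\theta=\theta_D,\ \|\theta\|\le r\}$. If a positive statistic $\rho$ satisfies $\int P_\theta(\rho\le x)\,d\pi\ge\delta>0$, then every estimator satisfies*

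$$\int E_\theta\big\{\rho^{-p}\|\hat\theta-\theta\|^p\big\}\,d\pi\ge\frac\delta2\Big(\frac{\delta^2r}{4ex}\Big)^p.$$

*Proof.* Put $\eta=\delta^2r/(4e)$. On the ball, $E_0(dP_\theta/dP_0)^2=e^{\|\theta\|^2/\varepsilon^2}\le e^n$. By the Cauchy–Schwarz inequality under $\pi\otimes P_0$ and a comparison of volumes,

$$\Big(\int P_\theta(\|\hat\theta-\theta\|\le\eta)\,d\pi\Big)^2\le e^nE_0\,\pi\{\theta:\|\hat\theta-\theta\|\le\eta\}\le\Big(\frac{e\eta}{r}\Big)^n\le\frac{\delta^2}4.$$

So when $\theta$ is drawn from $\pi$, the inequalities $\rho\le x$ and $\|\hat\theta-\theta\|>\eta$ hold together with probability at least $\delta/2$. ∎

Assume (2), and take $D=I_\varepsilon$ and $r=\min(L\psi,\varepsilon|I_\varepsilon|^{1/2})\asymp\psi$. The ball lies in $\Sigma_I$ by (1). Lemma 2 with $x=x(\rho)$ and $\delta=1-\alpha_0$ therefore gives

$$R(\hat\theta,\rho)\ge c\big(\psi/x(\rho)\big)^p\quad\text{for all }(\hat\theta,\rho). \tag{9}$$

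With $\rho=x=\delta=1$, the same ball shows that the ordinary minimax risk on $\Sigma_I$ is at least $c\psi^p$. The estimator $y_{I_\varepsilon}$ attains this order, by (1), (2) and (8). So $\psi$ is the minimax rate on $\Sigma_I$. Using $Q_\varepsilon$ in place of $I_\varepsilon$ shows that $\varphi$ is the minimax rate on $\Sigma$.

**3. Functional ANOVA models.** An ANOVA submodel retains some of the main effects and interactions of a function of $d$ variables. Let $S$ be the family of its generators, which are subsets of $\{1,\dots,d\}$. Let $s$ be the size of the largest generator, and assume $1\le s\le d$. In a product basis whose zeroth element is constant, the submodel corresponds to

$$I=\bigcup_{A\in S}\{k\in\mathbb N^d:k_i=0\text{ for }i\notin A\}.$$

Variable selection is the case of a single generator.

BL consider two ways of imposing smoothness of order $m>0$. The partial derivative (PD) model uses isotropic smoothness, as in Stone [12]. The tensor product space (TPS) model uses the mixed smoothness of Wahba [13] and Lin [10]. In sequence form the two differ only in the weights $a_k$. The two subsections below are independent of each other.

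*3.1. The partial derivative model.* Take $a_k=\max_i(1+k_i)^{2m}$. Any equivalent Sobolev weights give an ellipsoid lying between two of ours with different values of $L$, so this choice does not affect the conclusion. Put $h=\log(1/\alpha)$ and

$$\varphi=\varepsilon^{2m/(2m+d)},\qquad \psi=\varepsilon^{2m/(2m+s)},\qquad \tau=(\varepsilon^4h)^{m/(4m+d)}.$$

**PROPOSITION.** *In the PD model, suppose that $\alpha\le\alpha_0<1$ and $\tau\le\varphi$. (The second condition holds for small $\varepsilon$ if $\alpha\ge\varepsilon^b$ for a fixed $b>0$.) If the constant $\lambda$ is large enough, then (4) holds with $z=\max(\psi,\tau)$.*

*Proof.* The set $Q(t)$ is a cube with $\lfloor t^{-1/m}\rfloor$ points on each side. So $|Q(t)|\asymp t^{-d/m}$ and $|I\cap Q(t)|\asymp t^{-s/m}$. With $n=|Q(\tau)|$ we get

$$\varepsilon^2\sqrt{nh}\asymp\tau^2,\qquad h/n\asymp(\tau/\varphi)^{(4m+2d)/m}\le1. \tag{10}$$

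Since $h\ge\log(1/\alpha_0)$, (2) holds, and Lemma 1 bounds the risk.

On $\Sigma_I$ we have $T=\varepsilon^2W$. Lemma 1 of Laurent and Massart [8] gives $P(\chi_j^2-j\ge2\sqrt{jh}+2h)\le e^{-h}$. Here $j=|J_\varepsilon|\le n$, and by (10) we have $2\varepsilon^2(\sqrt{nh}+h)\le\lambda z^2$ for a large constant $\lambda$. Hence $x(\rho^*)\le z$.

It remains to prove (9) with $\tau$ in place of $\psi$. We use the second moment method of nonparametric testing; see Ingster and Suslina [7]. Let $\pi$ be as in Lemma 2, with $D=Q(\tau)$ and $r=\kappa\tau$. By (10), a small constant $\kappa\in(0,L]$ gives $r^2\le n\varepsilon^2$ and $r^4\le nh\varepsilon^4$. By (1), the ball lies in $\Sigma$.

Let $g$ be standard normal in $\mathbb R^n$ and put $U=g_1/\|g\|$. The variables $U$ and $\|g\|$ are independent, and $E\|g\|^{2j}\ge n^j$. So $EU^{2j}\le Eg_1^{2j}/n^j$ for all $j\in\mathbb N$, and hence $E\cosh(tU)\le e^{t^2/(2n)}$.

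For independent $\theta,\theta'$ drawn from $\pi$, the cosine of the angle between them is independent of their lengths and has the symmetric law of $U$. The likelihood ratio $\Lambda=\int(dP_\theta/dP_0)\,d\pi$ therefore satisfies

$$E_0\Lambda^2=Ee^{\langle\theta,\theta'\rangle/\varepsilon^2}\le E\cosh(r^2U/\varepsilon^2)\le e^{h/2}=\alpha^{-1/2}.$$

Since $0\in\Sigma_I$, we have $P_0(\rho>x(\rho))\le\alpha$. The Cauchy–Schwarz inequality now gives $\int P_\theta(\rho>x(\rho))\,d\pi\le\alpha^{1/4}$. Apply Lemma 2 with $\delta=1-\alpha_0^{1/4}$. ∎

*3.2. The tensor product model.* Take $a_k=\prod_{i=1}^d(1+k_i)^{2m}$. Put $\ell=\log(1/\varepsilon)$ and

$$\varphi=(\varepsilon^2\ell^{d-1})^{m/(2m+1)},\qquad \psi=(\varepsilon^2\ell^{s-1})^{m/(2m+1)},\qquad \tau=(\varepsilon^4\ell^{d-1})^{m/(4m+1)}.$$

These are rates for the norm, not for its square. The cutoffs $M(\varepsilon)$, $K(\varepsilon)$ and $N(\varepsilon)$ of BL are $\varphi^{-2}$, $\psi^{-2}$ and $\tau^{-2}$, so for a single generator (3) is their procedure. Since $4m/(4m+1)>2m/(2m+1)$, there is a $\gamma>0$ such that $\tau/\psi\le\varepsilon^\gamma$ for small $\varepsilon$. In particular, $z=\psi$.

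**THEOREM.** *In the TPS model, fix positive numbers $m,L,p,\lambda,b$ and an ANOVA submodel of order $s$, where $1\le s\le d$. Suppose that $\varepsilon^b\le\alpha\le\alpha_0<1$. Then, for all sufficiently small $\varepsilon$,*

$$\inf_{\theta\in\Sigma_I}P_\theta(\rho^*=\psi)\ge1-\alpha,\qquad \sup_{\theta\in\Sigma}E_\theta\big\{(\rho^*)^{-p}\|\theta^*-\theta\|^p\big\}\le C,$$

*and $R(\hat\theta,\rho)\ge c(\psi/x(\rho))^p$ for every estimator $\hat\theta$ and every RNF $\rho$. Moreover, $\varphi$ and $\psi$ are the minimax rates on $\Sigma$ and $\Sigma_I$. Thus $\rho^*$ is $\alpha$-optimal, and adaptation in the RNF sense is full.*

*Proof.* We first verify (2). For $u\ge1$, let $G_j(u)$ be the number of $j$-tuples of positive integers with product at most $u$, and let $H(u)=\sum_{1\le n\le u}1/n$. Counting the choices of the last entry gives

$$G_j(u)=\sum_{1\le n_1,\dots,n_{j-1}\le u}\Big\lfloor\frac{u}{n_1\cdots n_{j-1}}\Big\rfloor,\qquad\text{so}\qquad \frac u2H(u^{1/j})^{j-1}\le G_j(u)\le uH(u)^{j-1}.$$

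For the lower bound, keep the terms with every $n_i\le u^{1/j}$, and use $\lfloor w\rfloor\ge w/2$ for $w\ge1$.

Now $|Q(t)|=G_d(t^{-1/m})$, and $|I\cap Q(t)|$ lies between $G_s(t^{-1/m})$ and $|S|\,G_s(t^{-1/m})$. For $t\in\{\varphi,\psi,\tau\}$ we have $\log(1/t)\asymp\ell$, and so

$$|Q(t)|\asymp t^{-1/m}\ell^{d-1},\qquad |I\cap Q(t)|\asymp t^{-1/m}\ell^{s-1}.$$

Substituting the three rates gives (2). Lemma 1 then gives the risk bound, and (9) gives the lower bound. The minimax rates were identified after (9).

Finally, $T=\varepsilon^2W$ on $\Sigma_I$. Choose an even $q$ with $2\gamma q>b$. By Markov's inequality, (8) and (2), for $\theta\in\Sigma_I$ and small $\varepsilon$,

$$P_\theta(T>\lambda\psi^2)\le C(\tau/\psi)^{2q}\le C\varepsilon^{2\gamma q}\le\alpha.\qquad ∎$$

For a fixed level, $q=2$ suffices in the last step. The proof also shows that the cutoff $N(\varepsilon)$ is unnecessary. One may test on the smaller set $Q(\psi)\setminus I$, because Lemma 1 and the last step use only the size bound in (2) and the inclusion $I_\varepsilon\cup J_\varepsilon\supset Q(\psi)$.

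Adaptation to several submodels, which BL mention without proof, follows at once in either model. Given a fixed finite list of submodels, form the pair (3) for each and use the pair with the smallest $\rho^*$. Its normalized loss is at most the sum of the individual normalized losses, and its normalizing factor is no larger than any of theirs. The lower bounds already apply to all pairs. Hence, under the assumptions of the Proposition or of the Theorem, (4) holds for all the submodels simultaneously.
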